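# When Sum Aggregation Subsumes Mean in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hauke and Wałęga (2026) proved that graph neural networks (GNNs) with sum aggregation are strictly more expressive than those with mean aggregation if combination functions are unrestricted. They conjectured that a particular two-layer mean classifier is not expressible by simple ReLU networks with sum aggregation and readout. We prove this conjecture in a much stronger form. The classifier remains inexpressible if the networks may also use real weights, max aggregation, mean and max readouts, products, exponentials, and activations such as sigmoid, tanh, ELU, softplus, and SiLU. The class of combination functions covered by this result is maximal, in the sense that adding any further globally subanalytic activation, for example arctan or a square root, lets sum networks with readout express all simple mean classifiers. For simple GNNs we also obtain a strict hierarchy: each additional layer with mean aggregation increases expressiveness, however many sum, max, and readout layers are available.

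## 1 Introduction

A graph neural network (GNN) updates the vector of each node by aggregating the vectors of its neighbours and combining the result with the node's own vector (Gilmer et al. 2017). The usual aggregation functions are sum, mean, and max, and sum distinguishes the most pairs of graphs (Xu et al. 2019). A finer comparison is given by *uniform expressiveness*, which asks what node classifiers a single network can compute on graphs of all sizes (Barceló et al. 2020; see Kuusisto and Lutz 2026 for a survey).

Hauke and Wałęga (2026) compared the three aggregations in this sense, for aggregate-combine networks (AC-GNNs) and for networks with global readout (ACR-GNNs). Their Theorem 16 places mean strictly below sum. Its proof divides a sum by the degree, so it does not apply to *simple* GNNs, whose layers are affine maps followed by an activation. For these networks they left the relation open. Their Hypothesis 18 proposes a separating classifier $\mathrm{AVG}_{\mathrm{ratio}}$, which accepts a node if a two-step random walk from it ends in a marked node with probability greater than $\frac12$.

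Other comparisons favour sum in the setting of binary labels. Schönherr and Lutz (2026) showed that mean is weaker than sum on graphs of bounded size, and also for properties definable in monadic second-order logic. Rosenbluth, Toenshoff, and Grohe (2023) showed that on bounded inputs, ReLU networks with sum approximate those with mean to within any fixed error. Their lower bounds for sum concern numerical outputs, and they use unbounded inputs or networks that combine sum with another aggregation. Passing from a numerical separation to a Boolean one is a separate problem, which Barceló et al. (2026) recently solved for ReLU versus truncated ReLU. Sälzer, Bergsträßer, and Lin (2026) used mean aggregation to check polynomial counting constraints.

The closest lower bound is due to Khalife and Basu (2023). They showed that each sum GNN with piecewise polynomial activations confuses the roots of two non-isomorphic trees of depth two. These trees need not lie on opposite sides of a prescribed classifier. They also showed that a sigmoid network distinguishes all such trees, so indistinguishability of trees cannot by itself give lower bounds for smooth activations.

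This leaves the following questions:

- Is every simple mean classifier expressible by a simple sum GNN? If not, does it suffice to add a fixed number of mean layers?
- Which combination functions does sum need in order to subsume mean?

We answer both parts of the first question negatively. The classifier defined by walks of length $k+1$ requires exactly $k$ mean layers (Theorem 5), and the case $k=1$ proves Hypothesis 18.

Our main results concern the second question. We define a class $\mathcal E$ of functions which is closed under composition and contains addition, multiplication, exp, ReLU, threshold, sigmoid, and softplus. Sum GNNs over $\mathcal E$ still cannot express $\mathrm{AVG}_{\mathrm{ratio}}$ (Theorem 11). In contrast, every globally subanalytic activation outside $\mathcal E$ restores the inclusion for networks with readout (Theorem 13). Table 1 gives a summary.

| Combination functions of the sum ACR-GNNs | Relation to simple ACR-GNN(mean) | Source |
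|---|---|---|
| simple | incomparable | Corollary 6 |
| $\mathcal E$ | incomparable | Theorems 11 and 13 |
| $\mathcal E$ and any globally subanalytic $\sigma\notin\mathcal E$ | strictly more expressive | Theorem 13 |
| arbitrary | strictly more expressive | Hauke and Wałęga (2026) |

*Table 1: Sum versus mean, with threshold classification.*

Section 2 fixes notation, and Section 3 introduces the trees used in both lower bounds for sum. Section 4 treats simple GNNs, Section 5 proves the lower bound for $\mathcal E$, and Section 6 proves that $\mathcal E$ is maximal. Section 7 lists open problems.

## 2 Preliminaries

**Graphs** We use the setting of Hauke and Wałęga (2026). A graph $G=(V,E,\lambda)$ is finite, simple, and undirected, with labelling $\lambda:V\to\{0,1\}^d$ for a fixed $d\ge1$. The predicate $P$ holds at $v$ if $\lambda(v)_1=1$. In the graphs we construct, all other label coordinates are $0$. We write $N_G(v)$ for the set of neighbours of $v$.

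**Graph Neural Networks** The functions sum, max, and mean act coordinate-wise on multisets of real vectors, and they return $\mathbf 0$ on the empty multiset. Let $\Lambda_v$ be the multiset of current vectors of the neighbours of $v$, and let $\Lambda$ be that of all nodes. A *mixed layer* assigns to $v$ the vector
$$\mathsf{comb}\big(\lambda(v),\ \mathtt{sum}\,\Lambda_v,\ \mathtt{max}\,\Lambda_v,\ \mathtt{mean}\,\Lambda_v,\ \mathtt{sum}\,\Lambda,\ \mathtt{max}\,\Lambda,\ \mathtt{mean}\,\Lambda\big),$$
where any of the arguments may be omitted. The last three arguments are the *readouts*. A layer is a *mean layer* if it has the argument $\mathtt{mean}\,\Lambda_v$. Thus a layer may use mean readout without being a mean layer.

A *mixed GNN* consists of $L\ge1$ mixed layers and a function $\mathsf{cls}$ that maps the final vector of a node to a truth value. An ACR-GNN(sum) uses only $\lambda(v)$, $\mathtt{sum}\,\Lambda_v$, and $\mathtt{sum}\,\Lambda$, and an AC-GNN(sum) also omits the readout. The notation for mean and max is analogous.

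A GNN is *simple* if it meets two conditions. First, each $\mathsf{comb}$ is an affine map with rational coefficients followed coordinate-wise by ReLU or by a rational threshold. Second, $\mathsf{cls}$ is a *threshold function*: for a rational $t$, it tests whether all coordinates are $\ge t$, or it tests whether all are $>t$.

More generally, a function is *piecewise affine* if there is a finite list of real affine maps such that, at each point, the function agrees with one of them.

**Expressive Power** A GNN *expresses* a classifier if the two agree on all pointed graphs $(G,v)$. We write $\mathcal F\le\mathcal F'$ if every classifier expressible in $\mathcal F$ is expressible in $\mathcal F'$, and $\mathcal F<\mathcal F'$ if in addition the converse fails.

**Definition 1.** *Let $\omega_0(v)=\lambda(v)_1$, and let $\omega_{k+1}(v)$ be the mean of $\omega_k(w)$ over $w\in N_G(v)$. The classifier $\mathrm{AVG}_k$ accepts $(G,v)$ if $\omega_k(v)>\frac12$.*

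For a non-isolated node $v$, the value $\omega_k(v)$ is the probability that a $k$-step random walk from $v$ ends in $P$. A simple AC-GNN(mean) with $k$ ReLU layers expresses $\mathrm{AVG}_k$, and $\mathrm{AVG}_2$ is $\mathrm{AVG}_{\mathrm{ratio}}$.

**Classes of Functions** A *restricted analytic function* is given on a cube $[-1,1]^a$ by a real power series converging in a neighbourhood of the cube, and it is $0$ outside the cube.

**Definition 2.** *The class $\mathcal E$ is the closure under composition of the real constants, projections, addition, multiplication, $\exp$, the threshold $\mathbb 1_{>0}$, and all restricted analytic functions. For $\sigma:\mathbb R\to\mathbb R$, the class $\mathcal E[\sigma]$ is obtained by adding $\sigma$ to this list. A vector-valued function belongs to a class if all its coordinates do.*

The class $\mathcal E$ permits case distinctions on signs, so it contains $|x|$, max, ReLU, leaky ReLU, and ELU. After an affine change of variable, $1/(1+u)$ and $\log(1+u)$ are restricted analytic on $[0,1]$. Taking $u=e^{-|x|}$ shows that $\mathcal E$ contains the sigmoid, which is $1/(1+u)$ or $u/(1+u)$ according to the sign of $x$. It also contains softplus, which is $\mathsf{ReLU}(x)+\log(1+u)$. Hence $\mathcal E$ contains tanh, SiLU, Mish, the tanh form of GELU, and all feedforward networks built from these with real weights and multiplicative gates.

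**Definability** Let $\mathbb R_{\mathrm{an}}$ be the ordered real field expanded by all restricted analytic functions, and let $\mathbb R_{\mathrm{an,exp}}$ be its expansion by $\exp$. Functions first-order definable in $\mathbb R_{\mathrm{an}}$ are called *globally subanalytic*. They include arctan and all semialgebraic functions.

By *definable* we always mean definable in $\mathbb R_{\mathrm{an,exp}}$ with real parameters. All functions in $\mathcal E$ and all threshold functions are definable. The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal (van den Dries and Miller 1994; van den Dries, Macintyre, and Marker 1994). We use the following standard properties.

**Fact 3.**

1. *A bounded definable function on $(0,\infty)$ has a limit at infinity.*
2. *In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.*
3. *A definable map on an open ball is continuously differentiable on some open ball inside it.*
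4. *For each definable $X\subseteq\mathbb R^a\times\mathbb R$ there is a dense open $U\subseteq\mathbb R^a$ such that every $u\in U$ has a neighbourhood $W$ and a number $t_0>0$ for which $W\times(t_0,\infty)$ is contained in $X$ or disjoint from $X$.*
5. *Every definable function on a half-line $[a,\infty)$ is eventually bounded by an iterate of $\exp$.*

Items 1–4 follow from the monotonicity and cell decomposition theorems (van den Dries 1998). For Item 4, decompose $\mathbb R^{a+1}$ into cells compatibly with $X$, and let $U$ be the union of the induced open cells of $\mathbb R^a$. The topmost cell over each of these is either the whole cylinder or the region above a continuous function. Item 5 is due to van den Dries and Miller (1994).

## 3 Test Trees

This section describes trees on which a GNN receives only a bounded number of linear measurements of the input.

Fix $k\ge1$. For an integer vector $\theta=(\theta_1,\dots,\theta_k)$ with all $\theta_i\ge3$, the *branch* $B_\theta$ is a path $u_1,\dots,u_{k+1}$ with $\theta_i-2$ extra leaves attached to $u_i$ for each $i\le k$. Its *top* is $u_1$, and $P$ holds only at $u_{k+1}$. One further branch $B_\star$ is the complete rooted tree of depth $k$ in which every inner node has $2k$ children. Its top is its root, and $P$ holds exactly at its leaves.

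For $m\ge3$, let $\Theta_m=\{3,\dots,m\}^k\cup\{\star\}$. Given positive integers $\mu=(\mu_\theta)_{\theta\in\Theta_m}$, the tree $T(\mu)$ has a root $r$, at which $P$ fails, joined to the tops of $\mu_\theta$ copies of $B_\theta$ for each $\theta$.

All $P$-nodes are at distance $k+1$ from $r$, so a walk of length $k+1$ reaches $P$ only by descending at every step. If its first step enters $B_\theta$, it reaches $P$ with probability $\rho(\theta)$, where
$$\rho(\theta)=\frac1{\theta_1\cdots\theta_k}<\frac12\quad(\theta\ne\star),\qquad \rho(\star)=\Big(\frac{2k}{2k+1}\Big)^k\ge1-\frac{k}{2k+1}>\frac12 .$$
With $\beta_\theta=\rho(\theta)-\frac12$, we obtain
$$\mathrm{AVG}_{k+1}\text{ accepts }(T(\mu),r)\iff\beta\cdot\mu>0.\tag{1}$$

Now fix a mixed GNN $\mathcal N$ with $L$ layers. A *context* is a tuple $p=(p_0,\dots,p_{L-1})$, where $p_\ell$ lists arbitrary real candidates for the vector of $r$ and the three readouts after $\ell$ layers. Given a context, we can run $\mathcal N$ on one branch by taking these values from $p$. Let $\lambda^{(\ell)}_{\theta,p}(w)$ be the resulting vector of $w\in B_\theta$ after $\ell$ layers. It depends on $p$ only through $p_0,\dots,p_{\ell-1}$.

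The *signature* $\Phi(\theta,p)$ is the concatenation of
$$1,\qquad |B_\theta|,\qquad\text{and}\qquad \lambda^{(\ell)}_{\theta,p}(\mathrm{top}),\quad\sum_{w\in B_\theta}\lambda^{(\ell)}_{\theta,p}(w)\quad\text{for all }\ell<L.$$
The lengths of $p$ and $\Phi$ depend only on $\mathcal N$.

For $\theta\ne\star$ the run has an explicit form. At a given layer, let $\mathbf x_i$ be the vector of $u_i$, let $\mathbf y_i$ be the common vector of its extra leaves, and let $\mathbf x_0$ be the root vector supplied by $p$. For $1\le i\le k$, the sum, max, and mean aggregates at $u_i$ are
$$\mathbf s_i=\mathbf x_{i-1}+\mathbf x_{i+1}+(\theta_i-2)\mathbf y_i,\qquad\max(\mathbf x_{i-1},\mathbf x_{i+1},\mathbf y_i),\qquad \mathbf s_i/\theta_i.\tag{2}$$
At a leaf, including $u_{k+1}$, each aggregate is the vector of the only neighbour. The sum over the branch is
$$\sum_{i=1}^{k+1}\mathbf x_i+\sum_{i=1}^k(\theta_i-2)\mathbf y_i.\tag{3}$$

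The true context $p(\mu)$ of $T(\mu)$ and the root vectors $\mathbf r_0(\mu),\dots,\mathbf r_L(\mu)$ are computed recursively. Once $p_0,\dots,p_{\ell-1}$ and $\mathbf r_\ell$ are known, the sum aggregate at $r$ and the sum readout are
$$\sum_\theta\mu_\theta\,\lambda^{(\ell)}_{\theta,p}(\mathrm{top})\qquad\text{and}\qquad\mathbf r_\ell+\sum_\theta\mu_\theta\sum_{w\in B_\theta}\lambda^{(\ell)}_{\theta,p}(w).\tag{4}$$
The two means are obtained by dividing by $\sum_\theta\mu_\theta$ and $1+\sum_\theta\mu_\theta|B_\theta|$, respectively. The two maxima can be computed with a single copy of each branch, since all multiplicities are positive. These values determine $p_\ell$ and $\mathbf r_{\ell+1}$.

The recursion makes sense for all positive *real* vectors $\mu$, and we use it to define $p(\mu)$ and $\mathbf r_L(\mu)$ for them.

**Lemma 4.** *Let $\mu$ and $\mu+\delta$ be positive real vectors indexed by $\Theta_m$. If $\sum_\theta\delta_\theta\,\Phi(\theta,p(\mu))=\mathbf 0$, then $\mathbf r_L(\mu+\delta)=\mathbf r_L(\mu)$.*

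*Proof.* We show by induction on $\ell$ that the two runs have the same $p_0,\dots,p_{\ell-1}$ and $\mathbf r_\ell$. This is clear for $\ell=0$. If it holds for $\ell<L$, then all vectors $\lambda^{(\ell)}_{\theta,p}(w)$ agree in the two runs, and hence so do the maxima. By the assumption on $\delta$, both sums in (4) and both denominators also agree. Therefore $p_\ell$ and $\mathbf r_{\ell+1}$ agree. □

## 4 Mean Layers in Simple GNNs

We first determine how many mean layers the classifiers of Definition 1 require. The proof cancels polynomials by finite differences, a classical device from the Prouhet–Tarry–Escott problem.

It also uses Gallai's theorem (see Graham, Rothschild, and Spencer 1990): for all $k,M,K$ there is $m$ such that every colouring of $\{3,\dots,m\}^k$ with $K$ colours has a monochromatic subset $a+h\{0,\dots,M\}^k$, where $h$ is a positive integer.

**Theorem 5.** *Let $k\ge1$. The classifier $\mathrm{AVG}_{k+1}$ is:*

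- *expressible by a simple mixed GNN with $k$ mean layers, one sum layer, and no readout;*
- *not expressible by any mixed GNN with piecewise affine combination functions and fewer than $k$ mean layers, whatever its depth and classification function.*

*Proof.* For the first item, $k$ mean layers compute $(\omega_k(v),1)$. The last layer computes $\mathsf{ReLU}\big(\sum_{w\in N_G(v)}(\omega_k(w)-\frac12)\big)$, and the network accepts if this value is positive.

For the second item, let $\mathcal N$ be such a GNN with $L$ layers, and let $M=L+1$. Given a context $p$, we colour each $\theta\ne\star$ by the choices made in the run on $B_\theta$. For every layer and each of the $2k+1$ kinds of nodes in the branch, the colour records which affine map gives the value of $\mathsf{comb}$. It also records which argument attains each coordinate of each maximum in (2). Ties are broken arbitrarily. The number of colours has a bound $K$ that depends only on $\mathcal N$ and $k$.

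For a fixed context and colour, (2) expresses each coordinate of each node vector as a fixed Laurent polynomial in $\theta$. Consider the vectors after $\ell$ layers, of which $j$ are mean layers. We claim that every monomial occurring in them has all exponents at most $\ell$, and has at most $j$ negative exponents. This follows by induction. Context entries are constants and affine maps introduce no new non-constant monomials. Multiplication by $\theta_i-2$ raises one exponent by at most one. Division by $\theta_i$ occurs only in mean layers and makes at most one more exponent negative.

By (3), and since $|B_\theta|$ is affine in $\theta$, every monomial of $\Phi(\theta,p)$ has exponents at most $L$ and at most $k-1$ negative exponents. Hence:

$(*)$ every monomial of $\Phi(\theta,p)$ has some exponent in $\{0,\dots,L\}$.

Take $m$ from Gallai's theorem for $k,M,K$. Set $\mu_\theta=A$ for $\theta\ne\star$ and $\mu_\star=-A\sum_{\theta\ne\star}\beta_\theta/\beta_\star>0$. Since $\beta$ is rational, we can choose an integer $A>2^{kM}$ for which $\mu_\star$ is an integer. Then $\beta\cdot\mu=0$.

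Let $a+h\{0,\dots,M\}^k$ be monochromatic for the context $p(\mu)$. Define $\delta$ to be zero outside this grid, and let
$$\delta_{a+hj}=\prod_{i=1}^k(-1)^{j_i}\binom M{j_i}\qquad\text{for }j\in\{0,\dots,M\}^k.$$
Then $\mu+\delta$ is a positive integer vector. For every $\alpha\in\mathbb Z^k$,
$$\sum_{\theta\neq\star}\delta_\theta\,\theta_1^{\alpha_1}\cdots\theta_k^{\alpha_k}=\prod_{i=1}^k\ \sum_{j=0}^M(-1)^j\binom Mj(a_i+hj)^{\alpha_i}.\tag{5}$$
A factor with $0\le\alpha_i<M$ is, up to sign, the $M$th difference of a polynomial of degree less than $M$, so it vanishes. Thus $(*)$ gives $\sum_\theta\delta_\theta\Phi(\theta,p(\mu))=\mathbf 0$. By Lemma 4, $\mathcal N$ computes the same final vector at the roots of $T(\mu)$ and $T(\mu+\delta)$.

However, $\sum_\theta\delta_\theta=0$, so (5) with all $\alpha_i=-1$ yields
$$\beta\cdot(\mu+\delta)=\sum_\theta\delta_\theta\,\rho(\theta)=\prod_{i=1}^k\int_0^1t^{a_i-1}(1-t^h)^M\,dt>0.$$
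By (1), $\mathrm{AVG}_{k+1}$ rejects the root of $T(\mu)$ and accepts the root of $T(\mu+\delta)$. Hence $\mathcal N$ does not express it. □

In the other direction, Hauke and Wałęga (2026) observed that mean cannot count neighbours. The classifier "at least two neighbours" is expressible by a simple AC-GNN(sum), but no ACR-GNN(mean) distinguishes the nodes of an edge from those of a triangle when all labels are equal. With Theorem 5, this settles the regions left open in their Figure 1.

**Corollary 6.** *Hypothesis 18 of Hauke and Wałęga holds. Simple GNNs with sum and with mean aggregation are incomparable, both with and without readout. Moreover, simple mixed GNNs with at most $k$ mean layers form a strictly increasing hierarchy for $k=0,1,2,\dots$*

Hauke and Wałęga also ask whether simple mean GNNs subsume max GNNs when ReLU is the only activation. For directed graphs without readout, a negative answer follows from Schönherr and Lutz (2026). For completeness, we note that their continuity argument adapts to undirected graphs with readout.

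**Proposition 7.** *The modal classifier $\varphi(x)=\big(P(x)\leftrightarrow\exists y\,(E(x,y)\wedge P(y))\big)$ is expressible by a simple AC-GNN(max), but not by any ACR-GNN(mean) with continuous combination functions and threshold classification.*

*Proof.* Max aggregation computes the truth value of the quantified subformula, and ReLU layers compute Boolean connectives.

For the negative part, let $G_m$ be the complete bipartite graph with $m\ge2$ nodes on each side. Let $P$ have a constant value $b$ on the left side and fail on the right side. Obtain $H_m$ by making $P$ true at one right node, and let $v$ be a left node. The vectors computed in $G_m$ do not depend on $m$.

In $H_m$, the modified node has weight at most $1/m$ in every mean. By continuity and induction on layers, the vectors of all three kinds of nodes converge as $m\to\infty$, and those of unmodified nodes converge to their values in $G_m$.

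If $\mathsf{cls}$ uses $\ge$, it accepts a closed set, whereas for $b=1$ the classifier $\varphi$ accepts $(H_m,v)$ and rejects $(G_m,v)$. If $\mathsf{cls}$ uses $>$, it accepts an open set, whereas for $b=0$ the classifier $\varphi$ accepts $(G_m,v)$ and rejects $(H_m,v)$. In both cases the GNN differs from $\varphi$. □

## 5 GNNs with Smooth Activations

The proof of Theorem 5 finds an accepted and a rejected tree with equal root vectors. For GNNs over $\mathcal E$, such trees need not exist. Indeed, if $a_w$ is the number of $P$-neighbours of $w$, then an AC-GNN(sum) over $\mathcal E$ can compute
$$\sum_{w\in N_G(v)}\exp\big(a_w+\sqrt2\,|N_G(w)|\big).$$
As in Khalife and Basu (2023), the Lindemann–Weierstrass theorem implies that this number determines the multiset of pairs $(a_w,|N_G(w)|)$, and hence $\omega_2(v)$. Some restriction on $\mathsf{cls}$ is therefore necessary. We require only that it is definable.

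We need two lemmas. The first shows that a GNN deciding $\mathrm{AVG}_2$ must contain arbitrarily good approximations of the reciprocal function. Its proof uses the fact that a Jacobian determinant is polynomial along straight lines, an idea used by Katz and Rogers (2018) in work on the Kakeya problem. Throughout this section the test trees have $k=1$.

**Lemma 8.** *Let $\mathcal N$ be a mixed GNN with definable combination and classification functions that expresses $\mathrm{AVG}_2$. For all $m\ge3$ and $\varepsilon>0$, there are a context $p$ and a real vector $\mathbf c$ such that*
$$|\mathbf c\cdot\Phi(\theta,p)-1/\theta|<\varepsilon\qquad\text{for all }\theta\in\{3,\dots,m\}.$$

*Proof.* Let $O$ be the set of positive real vectors indexed by $\Theta_m$. For $\mu\in O$, let $F(\mu)$ be the linear space of all vectors $\big(\mathbf c\cdot\Phi(\theta,p(\mu))\big)_{\theta\in\Theta_m}$, where $\mathbf c$ varies. This space contains the constant vectors. So it suffices to find $\mu$ for which the Euclidean distance from $\beta$ to $F(\mu)$ is less than $\varepsilon$. Suppose that there is no such $\mu$.

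*Directions that the GNN ignores.* Let $\pi(\mu)$ be the orthogonal projection of $\beta$ onto $F(\mu)^\perp$, and let $\delta(\mu)=\pi(\mu)/\|\pi(\mu)\|^2$. The map $\delta$ is definable, and
$$\beta\cdot\delta(\mu)=1,\qquad\|\delta(\mu)\|\le1/\varepsilon.\tag{6}$$
Let $S$ be the definable set of all $\mu\in O$ such that $\mathsf{cls}$ accepts $\mathbf r_L(\mu)$. Since $\delta(\mu)$ is orthogonal to $F(\mu)$, Lemma 4 gives
$$\mu\in S\iff\mu+s\,\delta(\mu)\in S\tag{7}$$
for every real $s$ such that both points lie in $O$. By Fact 3(1), the limit $\delta_\infty(u)=\lim_{t\to\infty}\delta(tu)$ exists for each $u\in O$. The map $\delta_\infty$ is definable and also satisfies (6).

*Passing from integer to real multiplicities.* Apply Fact 3(4) to $\{(u,t)\mid t>0,\ tu\in S\}$, obtaining a dense open set $U$. We claim that every $u\in U\cap O$ with $\beta\cdot u\ne0$ has a neighbourhood $W\subseteq O$ and a number $t_0$ such that
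$$tw\in S\iff\beta\cdot u>0\qquad\text{for all }w\in W\text{ and }t>t_0.\tag{8}$$
Indeed, we can choose $W$ and $t_0$ so that the left side has a constant truth value and $\beta\cdot w$ has constant sign. Take a rational $w\in W$ and a number $t>t_0$ such that $tw$ is an integer vector. At this point (8) follows from (1), because $\mathcal N$ expresses $\mathrm{AVG}_2$. Hence (8) holds throughout.

*Crossing the threshold.* Since $\beta$ has entries of both signs, there is $u_0\in O$ with $\beta\cdot u_0=0$. Choose $\eta>0$ such that the ball of radius $\eta(1+2/\varepsilon)$ around $u_0$ lies in $O$. The set
$$\{u\in U\mid\|u-u_0\|<\eta,\ -\eta<\beta\cdot u<0\}$$
is open and non-empty. By Fact 3(3), it contains an open ball $Z$ on which $\delta_\infty$ is continuously differentiable.

Fix $u_1\in Z$. The polynomial $\tau\mapsto\det(I+\tau D\delta_\infty(u_1))$ has value $1$ at $0$, so it is non-zero at some $\tau\in(\eta,2\eta)$. By the inverse function theorem, the image of $Z$ under $\psi(u)=u+\tau\delta_\infty(u)$ has non-empty interior, and therefore meets $U$. Choose $u\in Z$ with $\psi(u)\in U$. By (6), we have $\psi(u)\in O$ and $\beta\cdot\psi(u)=\beta\cdot u+\tau>0$.

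As $t\to\infty$, the point $u+\tau\delta(tu)$ tends to $\psi(u)$. Applying (8) at $u$ and at $\psi(u)$, we obtain for large $t$ that
$$tu\notin S\qquad\text{and}\qquad tu+t\tau\,\delta(tu)\in S.$$
This contradicts (7). □

The second lemma excludes such approximations for $\mathcal E$. Since $p$ and $\mathbf c$ may be arbitrarily large, we evaluate functions in a field with infinite elements. We use the logarithmic-exponential series, which van den Dries, Macintyre, and Marker (1997) applied to prove non-definability results. The following summarises their construction; see also van den Dries, Macintyre, and Marker (2001).

**Fact 9.** *There is an elementary extension $\mathbb T$ of $\mathbb R_{\mathrm{an,exp}}$ which is the union of substructures $\mathbb T_0\subseteq\mathbb T_1\subseteq\cdots$. There are elements $X_i\in\mathbb T_i$, greater than all reals, with $X_i=\exp X_{i+1}$, such that the following hold.*

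1. *The elements of $\mathbb T_i$ are formal series with real coefficients over an ordered group of monomials. Sums and products are computed formally, and a non-zero series has the sign of the coefficient of its largest monomial.*
2. *Each monomial of $\mathbb T_i$ has a unique form $X_i^{a}e^{A}$, where $a\in\mathbb R$ and $A\in\mathbb T_i$ is purely infinite. This means that all monomials of $A$ exceed $1$, with $A=0$ allowed. Conversely, all such expressions are monomials.*
3. *Split $z\in\mathbb T_i$ as $A+c+\zeta$, according to whether its monomials are greater than, equal to, or less than $1$. Then $\exp z=e^Ae^c\sum_{j\ge0}\zeta^j/j!$. At a point of its cube, a restricted analytic function is evaluated by substituting the infinitesimal parts $\zeta$ of the arguments into its Taylor series at their real parts $c$.*
4. *The inclusion $\mathbb T_i\subseteq\mathbb T_{i+1}$ acts term by term, rewriting $X_i^ae^A$ as $e^{aX_{i+1}+A}$.*

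**Lemma 10.** *Let $f(y,q)$ be a function in $\mathcal E$, where $q$ is a tuple of variables. There is $m\geq 3$ such that no real tuple $q$ satisfies $\frac12<y\,f(y,q)<\frac32$ for all $y\in\{3,\dots,m\}$.*

*Proof.* Let $Y_q=\{y\in\mathbb R\mid\frac12<yf(y,q)<\frac32\}$. Suppose that for each $m$ there is $q_m$ with $\{3,\dots,m\}\subseteq Y_{q_m}$.

By Fact 3(2), there is $K$ such that each $Y_q$ has at most $K$ components. Hence the set $J_m$ of integers $j\in\{3,\dots,m-1\}$ with $[j,j+1]\not\subseteq Y_{q_m}$ has fewer than $K$ elements. Pass to a subsequence along which, for every $j$, the truth value of $j\in J_m$ is eventually constant. Fewer than $K$ integers are eventually in $J_m$. Let $y_0\ge3$ be an integer greater than all of them. Then every interval $[y_0,s]$ is contained in some $Y_{q_m}$, and so
$$\forall s\ \exists q\ \forall y\ \big(y_0\le y\le s\ \to\ \tfrac12<y\,f(y,q)<\tfrac32\big).$$

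This first-order sentence also holds in $\mathbb T$. Take $s=X_0$, let $q$ be a witness, and choose $i\ge1$ such that all entries of $q$ lie in $\mathbb T_{i-1}$. Since $y_0<X_i<X_0$, we have
$$\tfrac12<X_i\,f(X_i,q)<\tfrac32.\tag{9}$$

Call $a$ the *degree* of a monomial $X_i^ae^A$ of $\mathbb T_i$. Degrees add when monomials are multiplied. Let $\mathcal R$ be the set of series in $\mathbb T_i$ all of whose monomials have degree at least $0$. Then $\mathcal R$ is a ring containing $\mathbb R$ and $X_i$. By Fact 9(4), all monomials of an element of $\mathbb T_{i-1}$ have degree $0$ in $\mathbb T_i$, so $\mathcal R$ contains the entries of $q$.

The infinitesimal part of an element of $\mathcal R$ lies in $\mathcal R$. So does every real power series in finitely many such parts, because its monomials are finite products of theirs. Moreover, $e^A$ has degree $0$ for every purely infinite $A$. By Fact 9(3), $\mathcal R$ is therefore closed under $\exp$ and all restricted analytic functions. It is also closed under $\mathbb 1_{>0}$, whose values are $0$ and $1$.

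It follows that $f(X_i,q)\in\mathcal R$. Thus all monomials of $X_if(X_i,q)$ have degree at least $1$. By (9), however, the largest monomial of this series is $1$, which has degree $0$. This is a contradiction. □

The two lemmas give our main lower bound.

**Theorem 11.** *Let $\mathcal N$ be a mixed GNN without mean layers, with combination functions in $\mathcal E$ and a definable classification function. Then $\mathcal N$ does not express $\mathrm{AVG}_{\mathrm{ratio}}$. In fact, it misclassifies the root of some tree of depth two.*

*Proof.* Without mean layers, the quotient in (2) is never used. Replacing $\theta_1$ by a real variable $y$ in (2), in (3), and in the size of the branch therefore extends the signature to a function $\Phi(y,p)$ in $\mathcal E$. Mean readouts cause no difficulty, since they are entries of $p$. Consequently,
$$f(y,\mathbf c,p)=\mathbf c\cdot\Phi(y,p)$$
is a single function in $\mathcal E$, determined by $\mathcal N$.

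Take $m$ from Lemma 10 for this $f$. If $\mathcal N$ expressed $\mathrm{AVG}_2$, then Lemma 8 with $\varepsilon=1/(2m)$ would give $q=(\mathbf c,p)$ such that $|yf(y,q)-1|<\frac12$ for all $y\in\{3,\dots,m\}$. This contradicts the choice of $m$. The proof of Lemma 8 uses the correctness of $\mathcal N$ only at the roots of the trees $T(\mu)$, which have depth two. □

In particular, a sum GNN with sigmoid or tanh activations, real weights, readout, and threshold classification cannot express $\mathrm{AVG}_{\mathrm{ratio}}$, whatever its width and depth.

## 6 Activations that Restore the Inclusion

We now show that no further globally subanalytic activation can be added to Theorem 11.

Let $\sigma:\mathbb R\to\mathbb R$ be globally subanalytic. It has convergent Puiseux expansions (van den Dries 1986). Precisely, for each $a\in\mathbb R$, both functions $y\mapsto\sigma(a\pm y)$ are given for small $y>0$ by convergent Laurent series in $y^{1/b}$, for some positive integer $b$. Both functions $y\mapsto\sigma(\pm y)$ are given for large $y$ by such series in $y^{-1/b}$. Each Laurent series has only finitely many negative powers of its variable.

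We call $\sigma$ *singular* if one of these expansions has a non-zero term $cy^\alpha$ with $\alpha\notin\{0,1,2,\dots\}$. Examples are arctan, softsign $x/(1+|x|)$, $\sqrt{|x|}$, $x/\sqrt{1+x^2}$, and every non-polynomial rational function without real poles.

The next lemma extracts a derivative of $\sigma$ by finite differences, as is standard in neural approximation theory (Pinkus 1999).

**Lemma 12.** *If $\sigma$ is singular, then there is a function $\iota(y,t)$ in $\mathcal E[\sigma]$ such that $\iota(y,t)\to1/y$ as $t\to\infty$, uniformly on every interval $[1,n]$.*

*Proof.* Let $h\in\mathcal E[\sigma]$ be one of the functions above whose expansion witnesses singularity. Put $s=-1$ if the expansion is for small arguments, and $s=1$ if it is for large ones. List its non-zero terms from the dominant one onwards, and let $\alpha$ be the first exponent outside $\{0,1,2,\dots\}$.

Choose a positive integer $j$ greater than $\alpha$ and all preceding exponents. Differentiating $j$ times removes the preceding terms and keeps the term with exponent $\alpha$. Thus, in the relevant limit,
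$$h^{(j)}(z)=c\,z^{-\kappa}(1+o(1)),$$
where $c\ne0$ and $\kappa=j-\alpha$ is a positive rational. With $\eta=e^{(s-1)t}$, define
$$g(y,t)=c^{-1}e^{\kappa st}\,\eta^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\,h(e^{st}y+i\eta).$$
This function is in $\mathcal E[\sigma]$, because $\eta^{-j}=e^{j(1-s)t}$.

Fix $n$. For all sufficiently large $t$ and all $y\in[1,n]$, the mean value theorem for finite differences gives $g(y,t)=c^{-1}e^{\kappa st}h^{(j)}(e^{st}\xi)$ for some $\xi\in[y,y+je^{-t}]$. Hence $g(y,t)\to y^{-\kappa}$ uniformly on $[1,n]$. Write $\kappa=a/b$ with positive integers $a,b$, and let $\iota(y,t)=y^{a-1}g(y,t)^b$. □

Let ACR-GNN$_\sigma$(sum) be the family of ACR-GNN(sum) classifiers with combination functions in $\mathcal E[\sigma]$ and threshold classification.

**Theorem 13.** *For every globally subanalytic $\sigma:\mathbb R\to\mathbb R$, the following are equivalent:*

1. *$\sigma$ is singular;*
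2. *$\sigma\notin\mathcal E$;*
3. *$\mathrm{AVG}_{\mathrm{ratio}}$ is expressible in ACR-GNN$_\sigma$(sum);*
4. *simple ACR-GNN(mean) $<$ ACR-GNN$_\sigma$(sum).*

*If these conditions fail, then the two families in Item 4 are incomparable.*

*Proof.* Item 4 implies Item 3 directly, and Item 3 implies Item 2 by Theorem 11.

To see that Item 2 implies Item 1, assume that $\sigma$ is not singular. Then it agrees with a polynomial near $+\infty$ and with a polynomial near $-\infty$. On each side of each real point it agrees with a convergent power series. By compactness, finitely many case distinctions express $\sigma$ through polynomials and rescaled restricted analytic functions. Thus $\sigma\in\mathcal E$.

The classifier "at least two neighbours" shows that ACR-GNN$_\sigma$(sum) $\not\le$ simple ACR-GNN(mean) for every $\sigma$. It remains to assume Item 1 and simulate a simple ACR-GNN(mean) $\mathcal N$ with $L$ layers.

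*Required precision.* Let $D$ be a common denominator of all weights, biases, and thresholds of $\mathcal N$. On a graph with $n$ nodes, every non-empty mean divides by an integer at most $n$. By induction, every coordinate computed in layer $\ell$, before or after activation, is an integer multiple of $(D\cdot n!)^{-\ell}$. Since $n!\le e^{n^2}$, a value compared with a threshold either equals it or differs from it by at least
$$\gamma(n)=D^{-L}e^{-Ln^2}.$$
Choose $C\ge1$ such that, for each output coordinate of each layer, the absolute values of its weights and bias sum to at most $C/3$. Put $\varepsilon(n)=\frac14\gamma(n)e^{-CLn}$. Both $\gamma$ and $\varepsilon$ are in $\mathcal E$.

*Approximate division.* Take $\iota$ from Lemma 12. For real $n\ge1$, let $t_0(n)$ be the infimum of all $t\ge0$ such that $|\iota(y,t')-1/y|\le\varepsilon(n)$ for all $t'\ge t$ and $y\in[1,n]$. This function is finite and definable. By Fact 3(5), some function $t(n)$, consisting of an iterate of $\exp$ plus a constant, exceeds $t_0(n)$ at all positive integers. Thus $\mathrm{inv}(y,n)=\iota(y,t(n))$ is in $\mathcal E[\sigma]$ and
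$$|\mathrm{inv}(y,n)-1/y|\le\varepsilon(n)\qquad\text{for all integers }1\le y\le n.$$

*The simulation.* Two initial layers compute $n$ by sum readout and the degree of each node by sum aggregation. All later layers retain these numbers and follow $\mathcal N$ with two changes.

- A mean of $y$ vectors is replaced by their sum multiplied by $\mathrm{inv}(y,n)$. For $y=0$ this gives the correct value $\mathbf 0$.
- A test $z>b$ is replaced by $z>b+\gamma(n)/2$, and a test $z\ge b$ by $z>b-\gamma(n)/2$.

A modified test returns the original answer whenever its input has error at most $\gamma(n)/4$.

Write $\varepsilon=\varepsilon(n)$. We claim that after $\ell$ simulated layers, the true coordinates have absolute value at most $R=(Cn)^\ell$ and the errors are at most $R\varepsilon$. This holds for $\ell=0$. In the inductive step, let $\Sigma$ and $\tilde\Sigma$ be a true and a simulated sum of $y\ge1$ coordinates. Since $|\mathrm{inv}(y,n)|\le2$,
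$$|\tilde\Sigma\cdot\mathrm{inv}(y,n)-\Sigma/y|\le2|\tilde\Sigma-\Sigma|+|\Sigma|\,\varepsilon\le3nR\varepsilon.$$
After the affine map, the true values have absolute value at most $CnR$, and the errors are at most
$$CnR\varepsilon\le(Cn)^L\varepsilon\le\gamma(n)/4.$$
ReLU preserves these bounds, and threshold activations are evaluated exactly. This proves the claim.

A last layer applies the modified classification test to each coordinate, and the network accepts if all results are at least $1$. This network belongs to ACR-GNN$_\sigma$(sum) and agrees with $\mathcal N$ on every pointed graph. □

## 7 Conclusions

Whether sum subsumes mean depends on the arithmetic available to the combination functions. It fails for simple GNNs, as Hauke and Wałęga conjectured, and it continues to fail with real weights, products, exponentials, and sigmoids. For networks with readout, adding any further globally subanalytic activation to $\mathcal E$ is enough to express all simple mean classifiers. In the piecewise affine setting, no fixed number of mean layers is enough.

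Several questions remain. Our results do not cover the exact form of GELU, which uses the Gaussian error function. The simulation in Theorem 13 uses products and exponentials, so it does not settle the case of networks whose only non-linearity is arctan or softsign. We also do not know whether the hierarchy of Theorem 5 remains strict beyond its first level when combination functions range over $\mathcal E$.

## AI Declaration

This paper, including its results and proofs, was produced by an AI system. The proofs have not been machine-checked.
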